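# Neural Network with Integer Hidden Parameters is Universal Approximator up to Splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what a shallow neural network loses when its hidden weights and biases are confined to the integers, as they are in the image reconstruction experiment of Sonoda and Murata. Let the activation function be locally Lipschitz, with some derivative of order at least two integrable near infinity. We show that such networks are dense in $C(\mathbb R^m)$ if and only if neither the activation function nor any of its iterated primitives agrees with a polynomial on $\mathbb Z$. In $L^p_{\rm loc}(\mathbb R^m)$, only the primitives of order at least $m$ matter. Universality therefore depends on the input dimension: for a non-polynomial activation function it holds exactly above a finite threshold, and every threshold occurs. The main tool is a sampling theorem. For every nonzero Schwartz ridgelet, the integer samples of the ridgelet transform determine a compactly supported integrable function up to a piecewise polynomial on rational polyhedra.

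## 1 Introduction

A neural network with an activation function $\eta:\mathbb R\to\mathbb C$ is a finite sum
$$
f_J(\mathbf x)=\sum_{j=1}^J c_j\,\eta(\mathbf a_j\cdot\mathbf x-b_j),\qquad \mathbf x\in\mathbb R^m,
$$
with hidden parameters $(\mathbf a_j,b_j)$ and output parameters $c_j\in\mathbb C$. Sonoda and Murata [1] obtain such networks by discretizing a reconstruction formula. The output parameters are then samples of the *ridgelet transform*
$$
\mathscr R_\psi f(\mathbf a,b)=\int_{\mathbb R^m}f(\mathbf x)\overline{\psi(\mathbf a\cdot\mathbf x-b)}\,\|\mathbf a\|\,d\mathbf x .
$$
To justify this as a Riemann sum, one would let the mesh tend to zero. Yet their reconstruction of the Shepp–Logan phantom [1, §7.2] uses mesh $1$ in every variable, so that all the hidden parameters are integers.

We ask what is lost when the mesh stays fixed and only the range of the parameters grows. With $\mathbb Z^m_*:=\mathbb Z^m\setminus\{0\}$, put
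$$
\mathcal N_m(\eta):=\operatorname{span}\{\eta(\mathbf a\cdot\mathbf x-b)\mid \mathbf a\in\mathbb Z^m_*,\ b\in\mathbb Z\}.
$$
For which $\eta$ is $\mathcal N_m(\eta)$ dense on every compact set? Dually, which compactly supported functions have a ridgelet transform that vanishes on $\mathbb Z^{m+1}$?

One obstruction is easy to see. Let $\eta^{(-r)}$ denote an $r$-fold primitive of $\eta$. If no entry of $\mathbf a$ is zero, then
$$
\int_{[0,1]^m}\eta(\mathbf a\cdot\mathbf x-b)\,d\mathbf x
=\frac1{a_1\cdots a_m}\sum_{\boldsymbol\epsilon\in\{0,1\}^m}(-1)^{m-\sum_i\epsilon_i}\,\eta^{(-m)}(\mathbf a\cdot\boldsymbol\epsilon-b).
$$
The right-hand side involves $\eta^{(-m)}$ only at integers. If it vanishes there, none of these units detects the unit cube.

We prove that all obstructions are of this kind. Under mild conditions on $\eta$ (§2.2), and for $1\le p<\infty$,
$$
\begin{aligned}
\mathcal N_m(\eta)\text{ is dense in }C(\mathbb R^m)&\iff\text{no }\eta^{(-r)}\text{ with }r\ge0\text{ agrees with a polynomial on }\mathbb Z,\\
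\mathcal N_m(\eta)\text{ is dense in }L^p_{\rm loc}(\mathbb R^m)&\iff\text{no }\eta^{(-r)}\text{ with }r\ge m\text{ agrees with a polynomial on }\mathbb Z.
\end{aligned}
$$
Table 1 shows some consequences.

**Table 1.** Universality with integer hidden parameters (§5.2).

| activation function | dense in $C(\mathbb R^m)$ | dense in $L^p_{\rm loc}(\mathbb R^m)$ |
|---|---|---|
| ReLU and $z_+^k$, $k\ge1$ | every $m$ | every $m$ |
| softplus, sigmoid, $\tanh$, Gaussian, and their derivatives | every $m$ | every $m$ |
| unit step function | – | every $m$ |
| $e^{-z^2}\sin^2\pi z$ | no $m$ | every $m$ |
| Haar wavelet | – | exactly $m\ge2$ |
| $d$-th derivative of $e^{-z^2}\sin^2\pi z$ | no $m$ | exactly $m\ge d+1$ |

### 1.1 Universality with Restricted Parameters

With real parameters, Leshno et al. [2] showed that a continuous activation function is universal exactly when it is not a polynomial, whatever the dimension. Their method mollifies in $b$ and differentiates in $\mathbf a$, and neither operation is available on a lattice. Pinkus [3] surveys the known restrictions on weights and biases.

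The closest earlier result is due to Chui and Li [4]. They proved that integer weights and biases suffice for every continuous *sigmoidal* function. Such a unit tends to a step function as its parameters grow, a mechanism that is absent for bumps and oscillatory functions. We know of no earlier necessary and sufficient condition for integer parameters.

Work on quantized networks, such as that of Güntürk and Li [5] and Park et al. [6], treats a different model, in which all layers are quantized and the depth is free.

### 1.2 Discretization of Ridgelet Transform

Candès [7] constructed ridgelet frames from geometric scales, refining nets of directions, and a sufficiently small bias step. For $m=1$, our units form a system of dilates and translates. Filippov and Oswald [8] and Bui and Laugesen [9] proved spanning theorems in $L^p$ for such systems when the generator has nonzero integral. Here the bias step is prescribed, and the generator may have any number of vanishing moments, even infinitely many.

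### 1.3 Refinable Distributions

The distributions that the lattice fails to detect form a space that is invariant under integer translations and dilations. Sun and Zhang [10] proved that a compactly supported distribution with nonzero integral that is refinable for every integer dilation is a combination of translates of a B-spline; see also Kamont and Passenbrunner [11]. Their theorem concerns a space with one generator. We are given neither a refinement equation nor a finite set of generators, and the main work is to prove finiteness.

For this we use the fibers of a shift-invariant space [12]. We also borrow from Colding and Minicozzi [13] and Li [14] the idea that a mean value inequality together with a polynomial bound limits dimension. The passage to $m>1$ adapts the classical elimination of summands by differentiation, which goes back to Abel and is familiar for ridge functions [15].

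### 1.4 Our Goal

We aim to describe the kernel of the sampled ridgelet transform (Theorem 4.4), and to derive from it the lattice counterpart of the non-polynomiality criterion (Theorems 5.1 and 5.2, Corollary 5.3). The results concern density and uniqueness. We do not claim that the Riemann sum itself converges to the target.

## 2 Preliminaries

### 2.1 Notations

We write $e(t):=e^{2\pi it}$ and, unlike [1], $\widehat u(\xi):=\int u(x)e(-x\cdot\xi)\,dx$. The pairing $\langle\cdot,\cdot\rangle$ is bilinear. For a compactly supported distribution $g$, the corresponding capital letter denotes the entire function
$$
G(\xi):=\langle g,e(\xi\cdot x)\rangle=\widehat g(-\xi).
$$
The relation $A\lesssim B$ means $A\le CB$ for a constant $C$, and $A\asymp B$ means $A\lesssim B\lesssim A$.

Let $Su(z):=u(z+1)$ and $\Delta:=S-1$. A sequence $u$ on $\mathbb Z$ is a *quasi-polynomial* if $(S^Q-1)^Mu=0$ for some $Q,M\in\mathbb N$. Equivalently, it is a polynomial on each residue class modulo some $Q$. Primitives are chosen so that $\eta^{(0)}=\eta$ and $(\eta^{(-r-1)})'=\eta^{(-r)}$.

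### 2.2 Classes of Functions

Let $H^t$ be the Sobolev space on $\mathbb R$, and put
$$
[u]_t^2:=\sum_{k\in\mathbb Z}(1+|k|)^{2t}\sup_{|\xi-k|\le1}|\widehat u(\xi)|^2 .
$$
For $\sigma>0$, let $\mathcal A^\sigma:=\{\phi\in L^1(\mathbb R)\mid[\phi]_\sigma<\infty\}$. This space lies in $H^\sigma$ and contains every Schwartz function.

**Lemma 2.1 (Plancherel–Pólya).** *If $u\in H^t$ has compact support, then $[u]_t<\infty$.*

*Proof.* Take $\chi\in C_c^\infty$ with $u=\chi u$. Applying the Cauchy–Schwarz inequality to $\widehat u=\widehat u*\widehat\chi$ gives
$$
\sup_{|\xi-k|\le1}|\widehat u(\xi)|^2\lesssim\int|\widehat u(\xi')|^2(1+|k-\xi'|)^{-2|t|-2}\,d\xi'.
$$
Multiply by $(1+|k|)^{2t}\le(1+|\xi'|)^{2t}(1+|k-\xi'|)^{2|t|}$ and sum over $k$. ∎

Throughout, $X$ is either $C$, with locally uniform convergence, or $L^p_{\rm loc}$ with $1\le p<\infty$. Its dual $X'$ consists of the compactly supported measures or the compactly supported $L^{p'}$ functions, respectively. Put
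$$
\sigma_X:=\tfrac12\quad(X=C),\qquad \sigma_X:=\max\{0,\tfrac12-\tfrac1p\}\quad(X=L^p_{\rm loc}).
$$
By the Sobolev embedding, $H^\sigma\subset X(\mathbb R)$ and $X'(\mathbb R)\subset H^{-\sigma}$ for every $\sigma>\sigma_X$.

**Definition 2.2.** A *bump* for $X$ is a nonzero element of $\mathcal A^\sigma$ for some $\sigma>\sigma_X$. It may oscillate. A function $\eta\in X(\mathbb R)$ *generates a bump* if the closure of $\mathcal N_1(\eta)$ in $X(\mathbb R)$ contains one.

We call $\eta$ *regular* for $X$ if the following two conditions hold.

1. It is locally Lipschitz when $X=C$, and locally of bounded variation when $X=L^p_{\rm loc}$.
2. For some $N\ge2$, the distribution $\eta^{(N)}$ is an integrable function outside a compact interval.

**Lemma 2.3.** *Let $\eta$ be regular. Then $\Delta^{N+r}\eta^{(-r)}$ tends to $0$ at infinity for every $r\ge0$. If $\eta$ is not a polynomial, then $\Delta^N\eta\in\mathcal N_1(\eta)$ is a bump.*

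*Proof.* Using a smooth cutoff, write $\eta=\eta_0+\eta_1$, where $\eta_0$ has compact support and $\eta_1^{(N)}\in L^1$. Let $B_n$ be the $n$-fold convolution of $\mathbf 1_{[-1,0]}$. Then $\Delta^{N+r}\eta^{(-r)}=B_{N+r}*\eta^{(N)}$, which gives the first claim.

In the Lipschitz case, $\eta_0\in\mathcal A^1$ by Lemma 2.1. In the case of bounded variation, $\widehat{\eta_0}=O(|\xi|^{-1})$, so $\eta_0\in\mathcal A^\sigma$ for all $\sigma<1/2$. The integrable function $\Delta^N\eta_1=B_N*\eta_1^{(N)}$ has Fourier transform $O(|\xi|^{-2})$, so it lies in $\mathcal A^1$. Thus $\Delta^N\eta\in\mathcal A^\sigma$ for some $\sigma>\sigma_X$.

Finally, $\widehat{\eta^{(N)}}$ is continuous and $\widehat{B_N}$ has isolated zeros. Hence $\Delta^N\eta=0$ only if $\eta^{(N)}=0$. ∎

### 2.3 Radon Transform

For $g\in X'(\mathbb R^m)$ and $\mathbf v\in\mathbb Z^m_*$, define the *projection* $g_{\mathbf v}\in X'(\mathbb R)$ by
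$$
\langle g_{\mathbf v},F\rangle:=\langle g,F(\mathbf v\cdot\mathbf x)\rangle .
$$
This is a rescaled Radon transform, and $G_{\mathbf v}(\lambda)=G(\lambda\mathbf v)$. The rational lines are dense, so $g=0$ if all its projections vanish.

### 2.4 Splines

A *rational spline* of degree at most $n$ is a compactly supported function that is a.e. a polynomial of degree at most $n$ on each component of the complement of finitely many rational affine hyperplanes. For $n<0$, this means the zero function.

We use the following fact without proof [16, 17]. Let a finite set $\mathcal M\subset\mathbb R^k$ span $\mathbb R^k$ and lie in an open half-space whose boundary contains $0$. The *multivariate truncated power*
$$
\langle T_{\mathcal M},\varphi\rangle:=\int_{[0,\infty)^{\mathcal M}}\varphi\Big(\sum_{\mu\in\mathcal M}t_\mu\mu\Big)\,dt
$$
satisfies $\big(\prod_{\mu\in\mathcal M}\partial_\mu\big)T_{\mathcal M}=\delta$, where $\partial_\mu:=\mu\cdot\nabla$. It is a polynomial on each component of the complement of the hyperplanes spanned by subsets of $\mathcal M$.

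## 3 Ridgelet Transform on the Integer Lattice

### 3.1 Invisible Distributions

A compactly supported distribution $g$ is *invisible* to $\eta$ if
$$
\langle g,\eta(\mathbf a\cdot\mathbf x-b)\rangle=0\qquad\text{for all }\mathbf a\in\mathbb Z^m_*,\ b\in\mathbb Z .
$$
The pairing is that of $X'$ with $X$ or, for $m=1$, that of $H^{-\sigma}$ with $H^\sigma$.

Thus $\mathscr R_\psi f$ vanishes on $\mathbb Z^{m+1}$ exactly when $f$ is invisible to $\overline\psi$. By the Hahn–Banach theorem, $\mathcal N_m(\eta)$ is dense in $X(\mathbb R^m)$ exactly when no nonzero element of $X'(\mathbb R^m)$ is invisible to $\eta$.

Changes of variables give two permanence properties.

- **(P1)** If $g$ is invisible to $\eta$, so are its integer translates, its dilates $g(\cdot/a)$ with $a\in\mathbb Z_*$, and its projections.
- **(P2)** If $g\in X'(\mathbb R)$ is invisible to $\eta$, it is invisible to every $\phi$ in the closure of $\mathcal N_1(\eta)$. Indeed, $F\mapsto F(a\,\cdot-b)$ is continuous on $X(\mathbb R)$ and preserves $\mathcal N_1(\eta)$.

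### 3.2 Aliasing Condition

**Definition 3.1 (Aliasing Condition).** A locally integrable function $\eta$ is *aliased at order $r$* if $(\eta^{(-r)}(n))_{n\in\mathbb Z}$ is a quasi-polynomial. We allow $r=0$ only when $\eta$ is continuous.

The condition does not depend on the choice of primitive.

**Proposition 3.2 (Construction of Invisible Splines).**

1. *If $\eta$ is aliased at order $r\ge m$, then some rational spline on $\mathbb R^m$ of degree exactly $r-m$ and of integral zero is invisible to $\eta$.*
2. *If $\eta$ is continuous and aliased at some order, then for every $m$ some nonzero compactly supported measure on $\mathbb R^m$ of total mass zero is invisible to $\eta$.*

*Proof.* Suppose that $(S^Q-1)^M\eta^{(-r)}=0$ on $\mathbb Z$. For the first claim, let $\mathbf v_1,\dots,\mathbf v_r$ be a list of coordinate vectors in which each of $\mathbf e_1,\dots,\mathbf e_m$ occurs. With $S_iF:=F(\cdot+\mathbf e_i)$, define
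$$
\langle g,F\rangle:=\int_{[0,1]^r}\Big(\prod_{i=1}^m(S_i^Q-1)^MF\Big)\Big(\sum_{l=1}^rt_l\mathbf v_l\Big)\,dt .
$$
This $g$ is a combination of translates of a tensor product B-spline. On $(0,1)^m$ it is a nonzero monomial of degree $r-m$.

It annihilates constants, and it annihilates $\eta(\mathbf a\cdot\mathbf x-b)$ whenever some $a_i=0$. For the remaining $\mathbf a$,
$$
\langle g,\eta(\mathbf a\cdot\mathbf x-b)\rangle=\Big(\prod_{i=1}^m(S^{Qa_i}-1)^M\prod_{l=1}^r\frac{S^{\mathbf a\cdot\mathbf v_l}-1}{\mathbf a\cdot\mathbf v_l}\ \eta^{(-r)}\Big)(-b)=0,
$$
because $S^Q-1$ divides $S^{Qa_1}-1$.

For the second claim, use the same formula with $m=1$, omitting the integral if $r=0$. Place the resulting measure on the first coordinate axis of $\mathbb R^m$. ∎

## 4 Sampling Theorem for Ridgelet Transform

We now prove the converse of Proposition 3.2. We treat the line in §4.1, and pass to $\mathbb R^m$ through the Radon transform in §4.2.

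### 4.1 One Dimension

**Theorem 4.1 (Rigidity Theorem).** *Let $\sigma>0$, $t>-\sigma$, and $0\ne\phi\in\mathcal A^\sigma$. There exist integers $q\ge1$ and $D\ge0$ such that every compactly supported $g\in H^t$ that is invisible to $\phi$ satisfies*
$$
\operatorname{supp}g^{(D)}\subset q^{-1}\mathbb Z .
$$

Appendix A contains the proof. The idea is that a high frequency $\xi$ is tested by about $|\xi|$ different weights $a$. Each of them expresses $G(\xi)$ through values of $G$ on a different arithmetic progression. Averaging these expressions gives a mean value inequality, which leaves room for only finitely many independent solutions on each coset of $\mathbb Z$.

If $g\in X'(\mathbb R)$ and $\operatorname{supp}g^{(D)}\subset\mathbb Z$, then $g$ is a piecewise polynomial plus point masses. Hence
$$
g^{(D)}=\sum_{r=0}^D\sum_{n\in\mathbb Z}p_{r,n}\,\delta_n^{(D-r)}. \tag{1}
$$
The sum is finite. Here $p_{0,n}$ is the mass at $n$, which is zero when $X=L^p_{\rm loc}$. For $r\ge1$, $p_{r,n}$ is the jump at $n$ of the $(r-1)$-th derivative of the polynomial pieces.

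**Theorem 4.2 (Structure Theorem for Invisible Splines).** *Let $g\in X'(\mathbb R)$ satisfy (1) and be invisible to $\eta\in X(\mathbb R)$. If $p_{r,n}\ne0$ for some $n$, then $\eta$ is aliased at order $r$.*

See Appendix B for the proof.

### 4.2 Extension to $\mathbb R^m$

**Theorem 4.3 (Splines in the Radon Domain).** *Let $g\in L^1(\mathbb R^m)$ have compact support, and let $d\ge0$ be an integer. Suppose that for every $\mathbf v\in\mathbb Z^m_*$, the projection $g_{\mathbf v}$ is a polynomial of degree less than $d$ on each interval $(n,n+1)$, $n\in\mathbb Z$. Then $g$ is a rational spline of degree at most $d-m$. In particular, $g=0$ if $d<m$.*

See Appendix C for the proof. The term $-m$ is the source of the dependence on dimension.

**Theorem 4.4 (Sampling Theorem).** *Let $\eta\in X(\mathbb R)$ generate a bump. Then $\eta$ is aliased at only finitely many orders. Let $d(\eta)$ be the largest of them, with $d(\eta):=0$ if there is none.*

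*Every integrable function $f\in X'(\mathbb R^m)$ that is invisible to $\eta$ is a rational spline of degree at most $d(\eta)-m$. A nonzero such $f$ exists if and only if $m\le d(\eta)$, and the bound on the degree is then attained.*

*Proof.* Let $\phi\in\mathcal A^\sigma$ be a bump in the closure of $\mathcal N_1(\eta)$, and take $t\in(-\sigma,-\sigma_X)$. By (P2), Theorem 4.1 applies to all elements of $X'(\mathbb R)$ that are invisible to $\eta$, with common $q$ and $D$.

If $\eta$ is aliased at order $r\ge1$, Proposition 3.2 gives such an element of degree exactly $r-1$. Hence $r\le D$, which proves finiteness.

Let $f$ be invisible, and put $g:=f(\cdot/q)$. Each $g_{\mathbf v}$ is a multiple of $f_{\mathbf v}(\cdot/q)$. By (P1) and Theorem 4.1, it is invisible and satisfies (1). Theorem 4.2 gives $p_{r,n}=0$ for $r>d(\eta)$. Since $g_{\mathbf v}$ has compact support, its pieces have degree less than $d(\eta)$. Theorem 4.3 now shows that $g$, and hence $f$, is a rational spline of degree at most $d(\eta)-m$. The last sentence of the theorem follows from this and Proposition 3.2. ∎

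In particular, let $\psi$ be any nonzero Schwartz function. The values of $\mathscr R_\psi f$ on $\mathbb Z^{m+1}$ determine a compactly supported $f\in L^1$ up to a rational spline. They determine $f$ uniquely within $C_c^\infty(\mathbb R^m)$, however large its support is.

## 5 Neural Network with Integer Hidden Parameters

### 5.1 Universal Approximation Property

**Theorem 5.1 (Universality in $C$).** *Let $\eta$ be any continuous function, and let $m\ge1$. Then $\mathcal N_m(\eta)$ is dense in $C(\mathbb R^m)$ if and only if $\eta$ generates a bump for $C$ and is aliased at no order $r\ge0$.*

*Proof.* Suppose that $\mathcal N_m(\eta)$ is dense. Proposition 3.2 excludes aliasing. Restriction to a coordinate axis shows that $\mathcal N_1(\eta)+\mathbb C$ is dense in $C(\mathbb R)$. The continuous operator $\Delta$ maps this space into $\mathcal N_1(\eta)$. Hence the bump $\Delta e^{-z^2}$ lies in the closure of $\mathcal N_1(\eta)$.

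Conversely, assume the two conditions, and let $g$ be an invisible measure. By (P1), (P2) and Theorem 4.1, each $g_{\mathbf v}(\cdot/q)$ is invisible and satisfies (1). By Theorem 4.2, all its coefficients $p_{r,n}$ vanish. It has compact support, so it is zero. Thus all projections of $g$ vanish, and $g=0$. ∎

**Theorem 5.2 (Universality in $L^p$).** *Let $1\le p<\infty$, and let $\eta\in L^p_{\rm loc}(\mathbb R)$ generate a bump. Then $\mathcal N_m(\eta)$ is dense in $L^p_{\rm loc}(\mathbb R^m)$ if and only if $m>d(\eta)$.*

*Proof.* Every element of $X'(\mathbb R^m)$ is an integrable function, so this is the last sentence of Theorem 4.4. ∎

Adding a constant to the networks changes neither theorem, because the obstructions in Proposition 3.2 annihilate constants. For regular activation functions, the conditions become explicit.

**Corollary 5.3 (Non-Polynomiality Criterion).** *Let $\eta$ be regular for the space in question.*

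1. *$\mathcal N_m(\eta)$ is dense in $C(\mathbb R^m)$ if and only if no $\eta^{(-r)}$ with $r\ge0$ agrees with a polynomial on $\mathbb Z$.*
2. *$\mathcal N_m(\eta)$ is dense in $L^p_{\rm loc}(\mathbb R^m)$ if and only if no $\eta^{(-r)}$ with $r\ge m$ agrees with a polynomial on $\mathbb Z$. Unless $\eta$ is a polynomial, this holds for all sufficiently large $m$.*

*Proof.* For a polynomial $\eta$, both sides of each equivalence fail. Otherwise $\eta$ generates a bump by Lemma 2.3, so Theorems 5.1 and 5.2 apply.

Suppose that $u:=\eta^{(-r)}|_{\mathbb Z}$ is a quasi-polynomial. Then $\Delta^{N+r}u$ is a quasi-polynomial that tends to zero, by Lemma 2.3. It therefore vanishes, so $u$ is a polynomial. ∎

**Corollary 5.4 (Other Lattices).** *Let $\alpha,h>0$. For hidden parameters in $\alpha\mathbb Z^m_*\times h\mathbb Z$, Corollary 5.3 holds with $h\mathbb Z$ in place of $\mathbb Z$, regardless of $\alpha$.*

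*If $\eta$ is regular for $C$ and is not a polynomial, there is $h_0>0$, depending only on $\eta$, such that these networks are dense in $C(\mathbb R^m)$ for all $h<h_0$, all $\alpha$, and all $m$.*

See Appendix D for the proof. Thus the mesh of the weights never matters, and one bias mesh serves all dimensions, domains and accuracies.

### 5.2 Examples of Activation Functions

**Example 5.5.** *The functions $z_+^k$, the softplus, the standard sigmoid, $\tanh$, the Gaussian, and the derivatives of the last four are universal on every lattice $\alpha\mathbb Z^m_*\times h\mathbb Z$. For $z_+^0$, this is meant in $L^p_{\rm loc}$.*

*Proof.* All these functions are regular. A primitive $cz_+^{k+r}$ vanishes at the negative points of $h\mathbb Z$ and not at the positive ones, so it does not agree with a polynomial there.

For the other functions, every derivative of high order has finitely many real zeros. Indeed, it is a nonzero polynomial in the sigmoid or in $\tanh$, or a nonzero polynomial times the Gaussian. If $\eta^{(-r)}$ agreed with a polynomial on $h\mathbb Z$, Rolle's theorem would give infinitely many zeros. ∎

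**Example 5.6.** *Let $\omega(z):=e^{-z^2}\sin^2\pi z$ and $\eta:=\omega^{(d)}$ with $d\ge0$. Then $\mathcal N_m(\eta)$ is never dense in $C(\mathbb R^m)$, and it is dense in $L^p_{\rm loc}(\mathbb R^m)$ exactly when $m>d$. For the Haar wavelet, density in $L^p_{\rm loc}(\mathbb R^m)$ holds exactly when $m\ge2$.*

*Proof.* The primitive $\eta^{(-d)}=\omega$ vanishes on $\mathbb Z$. The higher primitives, taken from $-\infty$, tend to $0$ at $-\infty$ and are positive at $1$. None of them can agree with a polynomial on $\mathbb Z$. The Haar wavelet is the derivative of $\min\{z,1-z\}_+$, and the same argument applies with $d=1$. ∎

**Example 5.7.** *The bump condition cannot be omitted.* The function $\sin z$ is aliased at no order, because $e^{i}$ is not a root of unity. Nevertheless, every element of $\mathcal N_m(\sin)$ is $2\pi$-periodic in each variable.

## 6 Concluding Remarks

Restricting the ridgelet transform to the integer lattice loses only splines. Theorem 4.1 shows this on the line, and Theorem 4.2 ties each singularity of an invisible spline to a primitive of the activation function. Theorem 4.3 shows that each additional input dimension lowers the possible degree by one. The classical condition that $\eta$ is not a polynomial is thereby replaced by the condition that its primitives are not polynomials on the bias lattice.

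Three questions remain open.

1. *Is smoothness of the bump needed?* Our proof uses a positive margin $\sigma>\sigma_X$. We do not know whether Corollary 5.3 extends to every continuous function of compact support.
2. *Which functions generate a bump?* Theorem 5.1 covers all continuous functions, but we have verified its first condition only for regular ones. For sigmoidal functions without regularity, density rests on [4].
3. *What is the cost of the lattice?* Our proof is by duality. It gives neither the output parameters nor a rate of approximation.

## Appendix A: Proof of Theorem 4.1

Let $W$ be the space of compactly supported $g\in H^t$ that are invisible to $\phi$. It is invariant under integer translations and under $g\mapsto g(\cdot/a)$ for $a\in\mathbb Z_*$. We may assume $W\ne\{0\}$.

Fix $s\in(-\sigma,t)$, and write $U(\xi):=|\xi|^sG(\xi)$. The constants in Steps 1–3 depend only on $\phi$, $\sigma$ and $s$.

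**Step 1: Invisibility in the Fourier domain.** We claim that
$$
\sum_{k\in\mathbb Z}\widehat\phi(\zeta+k)\,G(a(\zeta+k))=0\qquad(g\in W,\ a\in\mathbb Z_*,\ \zeta\in\mathbb R). \tag{2}
$$
By dilation invariance, it suffices to treat $a=1$. We have $[\phi]_\sigma<\infty$, and $[g]_{-\sigma}<\infty$ by Lemma 2.1. By the Cauchy–Schwarz inequality, the series converges absolutely and uniformly on $[0,1]$. Its sum is continuous and $1$-periodic, with Fourier coefficients
$$
\int_{\mathbb R}\widehat\phi(\xi)G(\xi)e(-b\xi)\,d\xi=\langle g,\phi(\cdot-b)\rangle=0 .
$$

**Step 2: The lowest frequencies of $\phi$.** For $j\ge1$, let
$$
\Sigma_j:=\{\zeta\mid(j-1)/2<|\zeta|<j/2\}.
$$
Every coset $\zeta+\mathbb Z$ with $2\zeta\notin\mathbb Z$ meets each $\Sigma_j$ exactly once.

Take the least $j$ for which the continuous function $\widehat\phi$ is not identically zero on $\Sigma_j$. Choose a compact interval $I\subset\Sigma_j$ of positive length on which $\widehat\phi$ has no zero. Then, for $\zeta\in I$ and $k\in\mathbb Z_*$,
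$$
|\zeta+k|\asymp|k|,\qquad\text{and}\qquad\widehat\phi(\zeta+k)=0\ \text{ unless }\ |\zeta+k|>|\zeta|. \tag{3}
$$
For $k\ne0$, put $\beta_k:=|k|^{-s}\sup_{\zeta\in I}|\widehat\phi(\zeta+k)|$. Since $\phi\in\mathcal A^\sigma$, we have $\sum\beta_k^2|k|^{2(\sigma+s)}<\infty$. The number $\tau(k)$ of positive divisors of $k$ is $O(|k|^\varepsilon)$ for every $\varepsilon>0$, and $\sigma+s>0$. Therefore
$$
\sum_{k\ne0}\beta_k^2\,\tau(k)<\infty. \tag{4}
$$

**Step 3: A mean value inequality.** We show that there is $\xi_0$ such that
$$
|U(\xi)|^2\lesssim\frac1{|\xi|}\sum_{n\in\mathbb Z:\ |\xi+n|>|\xi|}|U(\xi+n)|^2\qquad(g\in W,\ |\xi|\ge\xi_0). \tag{5}
$$
Let $A:=\{a\in\mathbb Z_*\mid\xi/a\in I\}$. For large $|\xi|$, we have $\#A\asymp|\xi|$, and $|a|\asymp|\xi|$ for all $a\in A$.

Apply (2) with $a\in A$ and $\zeta=\xi/a$, and isolate the term $k=0$. By (3), $|\xi+ak|\asymp|k||\xi|$ for $k\ne0$, so
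$$
|U(\xi)|\lesssim\sum_{k:\ |\xi+ak|>|\xi|}\beta_k\,|U(\xi+ak)| .
$$
Averaging over $a\in A$ gives
$$
|U(\xi)|\lesssim\frac1{|\xi|}\sum_{n:\ |\xi+n|>|\xi|}w(n)\,|U(\xi+n)|,\qquad w(n):=\sum_{a\in A,\ k\ne0:\ ak=n}\beta_k . \tag{6}
$$

To estimate $w$, let $K(k,l):=\#\{(a,a')\in A^2\mid ak=a'l\}$. This kernel is symmetric, and it vanishes unless $|l|\le C_1|k|$ for a constant $C_1$. In any solution, $a'$ is a nonzero multiple of $k/\gcd(k,l)$ and determines $a$. Hence $K(k,l)\lesssim|\xi|\gcd(k,l)/|k|$. Moreover,
$$
\sum_{0<|l|\le C_1|k|}\gcd(k,l)\le\sum_{c\mid k,\ c>0}c\cdot\frac{2C_1|k|}{c}=2C_1|k|\,\tau(k).
$$
Using $2\beta_k\beta_l\le\beta_k^2+\beta_l^2$ and (4), we obtain
$$
\sum_nw(n)^2=\sum_{k,l}\beta_k\beta_lK(k,l)\le\sum_k\beta_k^2\sum_lK(k,l)\lesssim|\xi|\sum_k\beta_k^2\tau(k)\lesssim|\xi| .
$$
The Cauchy–Schwarz inequality in (6) now yields (5).

**Step 4: The fibers of $W$ have bounded dimension.** For $\zeta\in(0,1/2)$, define the fiber
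$$
J(\zeta):=\{(G(\zeta+k))_{k\in\mathbb Z}\mid g\in W\}.
$$
Let $\xi_j$ be the point of $\zeta+\mathbb Z$ in $\Sigma_j$. Identify $J(\zeta)$ with the space of sequences $u_j:=U(\xi_j)$, $j\ge1$. By Lemma 2.1 and (5),
$$
E_*(u):=\sum_jj^{2(t-s)}|u_j|^2<\infty,\qquad|u_j|^2\le\frac Cj\sum_{i>j}|u_i|^2\quad(j\ge j_0), \tag{7}
$$
where $C$ and $j_0$ are independent of $\zeta$ and $u$.

Consider an $n$-dimensional subspace of $J(\zeta)$ on which $u_j=0$ for all $j<j_0$. Fix a basis, and let $E_j(u):=\sum_{i\ge j}|u_i|^2$. The Hermitian form $E_{j_0}$ is positive definite on this subspace. By (7),
$$
E_{j+1}\le E_j\le(1+C/j)E_{j+1}\qquad(j\ge j_0),
$$
so all these forms are positive definite.

The difference $E_j-E_{j+1}$ has rank at most one. Thus at most one eigenvalue of $E_j$ relative to $E_{j+1}$ differs from $1$, and
$$
\det E_j\le(1+C/j)\det E_{j+1}.
$$
It follows that $\det E_j\ge c\,j^{-C}$ for some $c>0$. On the other hand, $E_j\le j^{-2(t-s)}E_*$, so
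$$
\det E_j\le j^{-2(t-s)n}\det E_* .
$$
Letting $j\to\infty$ gives $2(t-s)n\le C$. Consequently,
$$
R:=\max_{0<\zeta<1/2}\dim J(\zeta)\le j_0+\frac{C}{2(t-s)}<\infty .
$$

**Step 5: The restrictions of $W$ to $(0,1)$ form a finite-dimensional space.** Choose $g_1,\dots,g_R\in W$ whose fibers are independent at one point of $(0,1/2)$. Some $R\times R$ minor of $(G_i(\zeta+k))_{i,k}$ is then a nonzero entire function. Hence these fibers form a basis of $J(\zeta)$ for all but finitely many $\zeta\in(0,1/2)$.

Let $V$ be the span of the restrictions $g_i(\cdot+n)|_{(0,1)}$, $n\in\mathbb Z$. It is finite-dimensional because the $g_i$ have compact support.

For $g\in W$, put $Z_\zeta g:=\sum_ne(n\zeta)\,g(\cdot+n)$. The distribution $e(\zeta x)Z_\zeta g(x)$ is $1$-periodic, and its Fourier coefficients are the numbers $G(\zeta+k)$. Hence, for the above $\zeta$, $Z_\zeta g$ is a linear combination of the $Z_\zeta g_i$. In particular,
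$$
\sum_ne(n\zeta)\,g(\cdot+n)|_{(0,1)}\in V .
$$
Modulo $V$, this is a trigonometric polynomial in $\zeta$ with infinitely many zeros in $(0,1/2)$. All its coefficients therefore lie in $V$. In particular, $g|_{(0,1)}\in V$.

**Step 6: Elements of $W$ are smooth outside $q^{-1}\mathbb Z$, where $q:=R!$.** Let $\rho\le R$ be the largest rank, over $\zeta\in(0,1/2)$, of the matrix $(G(\zeta+k))_{g\in W,\ 0\le k\le R}$. Choose a $\rho\times\rho$ minor that is not identically zero. Border it with one further column and with the row of an arbitrary $g\in W$. The bordered determinant vanishes.

Expanding it along the last row gives entire functions $c_0,\dots,c_R$, independent of $g$ and not all zero, such that $\sum_kc_k(\zeta)G(\zeta+k)=0$. By dilation invariance,
$$
\sum_{k=0}^Rc_k(\zeta)\,G(a(\zeta+k))=0\qquad(g\in W,\ a\in\mathbb Z_*,\ 0<\zeta<1/2). \tag{8}
$$

On $\mathbb R\times(0,1/2)$, consider the submersions $\pi_{k,n}(\theta,\zeta):=(\theta+n)/(\zeta+k)$ and the locally finite sum of distributions
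$$
\Phi:=\sum_{k=0}^R\sum_{n\in\mathbb Z}\frac{c_k(\zeta)}{\zeta+k}\;g\circ\pi_{k,n}.
$$
It is $1$-periodic in $\theta$, and $\int_0^1\Phi\,e(a\theta)\,d\theta$ equals the left-hand side of (8) for every $a\in\mathbb Z$. This follows from a change of variables when $g$ is smooth, and by continuity for any compactly supported distribution. Only $a=0$ survives, so $\Phi=G(0)\sum_kc_k(\zeta)$ is smooth.

Let $x\notin q^{-1}\mathbb Z$. Choose $k_0$ and $\zeta_0\in(0,1/2)$ with $c_{k_0}(\zeta_0)\ne0$, and put $y_0:=(x(\zeta_0+k_0),\zeta_0)$. We have $\pi_{k,n}(y_0)=x$ if and only if $n=x(k-k_0)$. By the choice of $q$, this happens only for $(k,n)=(k_0,0)$.

By the pullback theorem [18, Th. 8.2.4], the wave front set of $g\circ\pi_{k,n}$ over $y_0$ lies in the line
$$
\mathbb R\,d\pi_{k,n}(y_0)=\mathbb R\,\big(d\theta-\pi_{k,n}(y_0)\,d\zeta\big).
$$
The line for $(k_0,0)$ differs from all the others. Since $\Phi$ is smooth and $c_{k_0}(\zeta_0)\ne0$, the wave front set of $g\circ\pi_{k_0,0}$ over $y_0$ also lies in the union of the other lines. It is therefore empty. Thus $g\circ\pi_{k_0,0}$ is smooth near $y_0$, and $g$ is smooth near $x$.

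**Step 7: The smooth pieces are polynomials.** Fix an irrational $x_0\in(0,1)$. By Step 5, the functionals $g\mapsto g^{(j)}(x_0)$, $0\le j\le\dim V$, are linearly dependent on $W$. Hence there are $D\ge0$ and finitely many constants $\lambda_j$ such that
$$
g^{(D)}(x_0)+\sum_{j>D}\lambda_j\,g^{(j)}(x_0)=0\qquad(g\in W).
$$
Apply this to $g((\cdot+b)/a)\in W$ and multiply by $a^D$:
$$
g^{(D)}\Big(\frac{x_0+b}a\Big)+\sum_{j>D}\lambda_j\,a^{D-j}\,g^{(j)}\Big(\frac{x_0+b}a\Big)=0 .
$$
Given $x\notin q^{-1}\mathbb Z$, let $a\to\infty$ with $b/a\to x$. Since $g$ is smooth near $x$, we obtain $g^{(D)}(x)=0$. ∎

## Appendix B: Proof of Theorem 4.2

Integration by parts and (1) give
$$
\langle g,F\rangle=\sum_{r,n}(-1)^rp_{r,n}\,F^{(-r)}(n)\qquad(F\in X(\mathbb R)).
$$
For $F=\eta(a\,\cdot-b)$, take $F^{(-r)}=a^{-r}\eta^{(-r)}(a\,\cdot-b)$. Put
$$
u_r:=\eta^{(-r)}|_{\mathbb Z},\qquad P_r(z):=\sum_np_{r,n}z^n,\qquad\mathcal I:=\{r\mid P_r\ne0\}.
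$$
Invisibility becomes the system
$$
\sum_{r\in\mathcal I}(-a)^{-r}P_r(S^a)\,u_r=0\qquad(a\in\mathbb N). \tag{9}
$$

Let $\mathfrak a\subset\mathbb C[z,z^{-1}]$ be the ideal generated by the $\#\mathcal I\times\#\mathcal I$ minors of the matrix
$$
\big((-a)^{-r}P_r(z^a)\big)_{a\in\mathbb N,\ r\in\mathcal I}.
$$
Multiplying square subsystems of (9) by their adjugates shows that $P(S)u_r=0$ for all $P\in\mathfrak a$ and $r\in\mathcal I$.

Suppose that $z\ne0$ is not a root of unity. The numbers $z^n$, $n\in\mathbb Z$, are then distinct. Hence the sequences $a\mapsto a^{D-r}(z^n)^a$, indexed by $(r,n)$, are linearly independent. It follows that the columns of the matrix are independent at $z$, so some minor does not vanish there.

The ideal $\mathfrak a$ is principal, and we have shown that its generator vanishes in $\mathbb C\setminus\{0\}$ only at roots of unity. Thus $(z^Q-1)^M\in\mathfrak a$ for some $Q$ and $M$. Every $u_r$ with $r\in\mathcal I$ is therefore a quasi-polynomial. ∎

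## Appendix C: Proof of Theorem 4.3

Choose $L>0$ with $\operatorname{supp}g\subset\{\|\mathbf x\|\le L\}$. For $y=(\boldsymbol\theta,\lambda)\in\mathbb R^m\times\mathbb R$, define
$$
F(\boldsymbol\theta,\lambda):=\begin{cases}\lambda^{d-m}\,g(\boldsymbol\theta/\lambda),&\lambda>0,\\0,&\lambda\le0.\end{cases}
$$
For $\lambda>0$, we have $\int|F|\,d\boldsymbol\theta=\lambda^d\|g\|_1$, so $F$ is locally integrable. It is homogeneous of degree $d-m$ and supported in the cone $\Gamma:=\{\|\boldsymbol\theta\|\le L\lambda\}$.

**Step 1: A relation among translates of $F$.** For $\mathbf v\in\mathbb Z^m$ and $\lambda>0$,
$$
\int F(\boldsymbol\theta,\lambda)\,e(\mathbf v\cdot\boldsymbol\theta)\,d\boldsymbol\theta=\lambda^dG(\lambda\mathbf v).
$$
If $\mathbf v\ne0$, then $g_{\mathbf v}^{(d)}$ is a finite combination of the $\delta_n^{(j)}$ with $n\in\mathbb Z$ and $j<d$. Hence $\lambda^dG(\lambda\mathbf v)$ is a polynomial in $\lambda$ of degree less than $d$ with $1$-periodic coefficients. If $\mathbf v=0$, it equals $G(0)\lambda^d$. In both cases it is annihilated by $\Delta^{d+1}$ in the variable $\lambda$.

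These functions are the Fourier coefficients of the $\mathbb Z^m$-periodization of $F(\cdot,\lambda)$. Therefore
$$
\sum_{j=0}^{d+1}(-1)^j\binom{d+1}j\sum_{\mathbf n\in\mathbb Z^m}F(\boldsymbol\theta+\mathbf n,\lambda+j)=0\qquad\text{a.e. on }\{\lambda>0\}.
$$
On $\Omega:=\{\|\boldsymbol\theta\|<1/2,\ 0<\lambda<1/(2L)\}$, only finitely many terms are nonzero, and the terms with $j=0$ and $\mathbf n\ne0$ vanish. Thus
$$
F+\sum_{\mu\in\mathcal M}c_\mu F(\cdot+\mu)=0\quad\text{on }\Omega \tag{10}
$$
for a finite set $\mathcal M\subset\mathbb Z^m\times\mathbb N$. By adding terms with $c_\mu=0$, we may assume that $\mathcal M$ spans $\mathbb R^{m+1}$.

**Step 2: Elimination of the translates.** Let $H$ be a distribution that is homogeneous of degree $\kappa$. Euler's identity gives, for all $\mu,\nu\in\mathbb R^{m+1}$,
$$
\big((y+\nu)\cdot\nabla-\kappa\big)\big[H(y+\mu)\big]=(\partial_{\nu-\mu}H)(y+\mu).
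$$
Apply this operator to (10), with $\kappa=d-m$ and some $\nu\in\mathcal M$. The term $\mu=\nu$ disappears, and the first term becomes $\partial_\nu F$. The result is again a relation on $\Omega$ among translates of homogeneous distributions, now all of degree $\kappa-1$.

Repeating this for every element of $\mathcal M$, we obtain
$$
P(\partial)F=0\ \text{ on }\Omega,\qquad P(\partial):=\prod_{\mu\in\mathcal M}\partial_\mu .
$$

**Step 3: $F$ is piecewise polynomial.** The distribution $P(\partial)F$ is homogeneous, and the positive multiples of $\Omega$ cover $\{\lambda>0\}$. Its support therefore lies in $\Gamma\cap\{\lambda\le0\}=\{0\}$. Hence $P(\partial)F=P_1(\partial)\delta$ for some polynomial $P_1$.

Both $F$ and $T_{\mathcal M}$ are supported in a cone $\{\|\boldsymbol\theta\|\le L'\lambda\}$, so their convolution is defined. Consequently,
$$
F=\big(P(\partial)T_{\mathcal M}\big)*F=T_{\mathcal M}*P(\partial)F=P_1(\partial)T_{\mathcal M}.
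$$
By §2.4, $F$ is a.e. a polynomial on each open cone cut out by finitely many rational hyperplanes through the origin. Each of these polynomials is homogeneous of degree $d-m$, and so it is zero if $d<m$. Since $g(\mathbf x)=\lambda^{m-d}F(\lambda\mathbf x,\lambda)$, the function $g$ is a rational spline of degree at most $d-m$. ∎

## Appendix D: Proof of Corollary 5.4

Put $\eta_h(z):=\eta(hz)$, which is again regular. The first claim follows from the identity
$$
\eta(\alpha\mathbf a\cdot\mathbf x-hb)=\eta_h\big(\mathbf a\cdot(\alpha\mathbf x/h)-b\big).
$$

For the second claim, let $Y(\zeta):=(2\pi i\zeta)^{-N}\widehat{\eta^{(N)}}(\zeta)$ for $\zeta\ne0$. By the proof of Lemma 2.3, $Y$ is continuous and $Y=\widehat{\eta_0}+O(|\zeta|^{-N})$ with $\eta_0\in\mathcal A^1$. By the Cauchy–Schwarz inequality,
$$
\sum_{|j|\ge2}\ \sup_{|\zeta-j|\le1}|Y(\zeta)|<\infty. \tag{11}
$$
Since $\eta$ is not a polynomial, we can fix $\zeta_0\ne0$ with $Y(\zeta_0)\ne0$.

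Let $1/h>2|\zeta_0|+2$, and suppose that some $\eta^{(-r)}$ agrees with a polynomial on $h\mathbb Z$. Let $\varphi$ be its $(N+r)$-th difference with step $h$. As in Lemma 2.3, $\varphi$ is continuous, integrable, and tends to zero at infinity. It agrees with a polynomial on $h\mathbb Z$, so it vanishes there. Moreover,
$$
\widehat\varphi(\zeta)=(e(h\zeta)-1)^{N+r}(2\pi i\zeta)^{-r}\,Y(\zeta).
$$
By (11), the series $\sum_k\widehat\varphi(\zeta+k/h)$ converges locally uniformly. Its Fourier coefficients are multiples of the values of $\varphi$ on $h\mathbb Z$, so it vanishes identically.

Evaluate it at $\zeta_0$ and cancel the common nonzero factor $(e(h\zeta_0)-1)^{N+r}$. This gives
$$
|Y(\zeta_0)|\le\sum_{k\ne0}\Big|\frac{\zeta_0}{\zeta_0+k/h}\Big|^r\,|Y(\zeta_0+k/h)|\le\sum_{k\ne0}|Y(\zeta_0+k/h)| .
$$
The last sum is independent of $r$, and by (11) it tends to $0$ as $h\to0$. Hence, for all sufficiently small $h$, no $\eta^{(-r)}$ agrees with a polynomial on $h\mathbb Z$. The first claim then gives density. ∎

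## References

[1] S. Sonoda, N. Murata, Neural network with unbounded activation functions is universal approximator, Appl. Comput. Harmon. Anal. 43 (2017) 233–268. arXiv:1505.03654.

[2] M. Leshno, V. Y. Lin, A. Pinkus, S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, Neural Networks 6 (1993) 861–867.

[3] A. Pinkus, Approximation theory of the MLP model in neural networks, Acta Numer. 8 (1999) 143–195.

[4] C. K. Chui, X. Li, Approximation by ridge functions and neural networks with one hidden layer, J. Approx. Theory 70 (1992) 131–141.

[5] C. S. Güntürk, W. Li, Approximation of functions with one-bit neural networks, arXiv:2112.09181.

[6] Y. Park, S. Park, G. Hwang, On expressive power of quantized neural networks under fixed-point arithmetic, arXiv:2409.00297.

[7] E. J. Candès, Harmonic analysis of neural networks, Appl. Comput. Harmon. Anal. 6 (1999) 197–218.

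[8] V. I. Filippov, P. Oswald, Representation in $L_p$ by series of translates and dilates of one function, J. Approx. Theory 82 (1995) 15–29.

[9] H.-Q. Bui, R. S. Laugesen, Affine systems that span Lebesgue spaces, J. Fourier Anal. Appl. 11 (2005) 533–556.

[10] Q. Sun, Z. Zhang, A characterization of compactly supported both $m$ and $n$ refinable distributions, J. Approx. Theory 99 (1999) 198–216.

[11] A. Kamont, M. Passenbrunner, An algebraic characterization of B-splines, arXiv:2112.03664.

[12] C. de Boor, R. A. DeVore, A. Ron, The structure of finitely generated shift-invariant spaces in $L_2(\mathbb R^d)$, J. Funct. Anal. 119 (1994) 37–78.

[13] T. H. Colding, W. P. Minicozzi II, Harmonic functions on manifolds, Ann. of Math. 146 (1997) 725–747.

[14] P. Li, Harmonic sections of polynomial growth, Math. Res. Lett. 4 (1997) 35–44.

[15] M. D. Buhmann, A. Pinkus, Identifying linear combinations of ridge functions, Adv. Appl. Math. 22 (1999) 103–118.

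[16] W. Dahmen, On multivariate B-splines, SIAM J. Numer. Anal. 17 (1980) 179–191.

[17] C. de Boor, K. Höllig, S. Riemenschneider, Box Splines, Springer, 1993.

[18] L. Hörmander, The Analysis of Linear Partial Differential Operators I, 2nd Edition, Springer, 1990.
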